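# The Price of Power-Sum-DC Decompositions for Linearly Constrained Polynomial Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power-sum difference-of-convex (DC) decomposition writes a polynomial as a difference of two sums of even powers of affine forms. This gives the subproblems of the DC algorithm (DCA) a separable structure. We ask what this structure costs, measuring a decomposition by the largest linearization error of its components over the feasible set. For fixed degree $d\ge3$ in $n$ variables, the best power-sum decomposition loses a factor $\Theta(n^{d/2-1})$ in the worst case against the best decomposition into convex polynomials of bounded degree. This holds on every full-dimensional polytope, with constants independent of the polytope. For $d\ge4$ the bound is attained with $O(n^{d-1})$ powers, which is the least possible order. On a box, such a decomposition can be computed by semidefinite programs of size $n$. In comparison, the decomposition of Zhang and Niu uses $\Theta(n^d)$ powers, and it loses $\Theta(n^{(d-1)/2})$ on the box and $\Theta(n^{d-1})$ on the simplex. No subexponential set of directions fixed in advance is optimal. Finally, on every polytope there is a problem for which DCA needs $O(\log n)$ iterations with a suitable decomposition, but $\Omega(n^{d/2-1})$ iterations with every power-sum decomposition.

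## 1 Introduction

Consider the polynomial program
$$\min_{x\in\mathcal P} f(x), \tag{P}$$
where $f$ has degree at most $d$ and $\mathcal P\subset\mathbb R^n$ is a polytope with nonempty interior. A polytope of lower dimension can be treated in its affine hull, and all our general results hold for arbitrary convex bodies. We regard $d$ as fixed and $n$ as large, as in portfolio selection with higher moments [19] and box-constrained polynomial optimization [24].

To treat (P) as a DC program, one writes $f=g-h$ with $g$ and $h$ convex. There are many ways to do so. Bomze and Locatelli [7] studied undominated decompositions of quadratics. Pham and Niu [19] used the projective decomposition, in which $g$ is a multiple of $\|x\|^2$. Ahmadi and Hall [1] optimized over tractable classes of convex polynomials, and showed that optimizing over all decompositions is NP-hard. Niu [17] introduced decompositions into convex sums of squares.

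Zhang and Niu [24] took $g$ and $h$ to be sums of even powers of affine forms. They expand $f$ in a fixed basis of powers indexed by lattice points, which goes back to Biermann (see [22]). The resulting subproblems can be solved by a dual method whose proximal steps are scalar. They found these decompositions better than the projective one in experiments, and they raised the problem of reducing the number of terms. Fatemi et al. [8] have since bounded the number of terms needed for a monomial. For a general polynomial, $O(n^{d-1})$ powers are known to suffice for even $d$ (see [5]), but this gives no control on the size of $g$ and $h$.

That size matters to the solution method. DCA [15] and its boosted variants [3, 24] replace $h$ by its linearization, and the error of this replacement is the Bregman divergence of $h$. Faust et al. [9] analysed DCA in these terms, and Niu [18] related the quality of a decomposition to its Bregman geometry. Gratton and Toint [11] gave short proofs of the worst-case complexity of DCA for a given decomposition. Pirani [20] optimized the decomposition for cutting-plane methods.

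We ask a question that, to our knowledge, has not been considered: *how much worse than an arbitrary convex polynomial decomposition must a power-sum decomposition be?* Every convex quadratic is a power sum, so the question concerns $d\ge3$. The closest earlier result is due to Blekherman [4]. For even $d$, he showed that the normalized volumes of the cone of nonnegative forms and the cone of sums of $d$-th powers differ by $n^{d/2-1}$, up to a factor $n^{\epsilon}$. This anticipates our exponent for typical forms on the Euclidean ball. It gives no upper bound for an individual polynomial, and it does not address other feasible sets or the number of terms.

*Contribution.* (i) Every convex polynomial decomposition can be converted into a power-sum decomposition at a loss of $O(n^{d/2-1})$, using $O(n^{d-1})$ powers when $d\ge4$ (Theorem 2). On a box, the construction needs only the coefficients of $f$ (Theorem 1). (ii) Both orders are optimal on every feasible set, and fixing the directions in advance costs more (Theorem 3 and Remark 1). (iii) We determine the loss of the decomposition of [24] on the box and on the simplex (Theorem 4). (iv) We show that the loss appears in the iteration count of DCA, and of boosted DCA with bounded steps (Theorem 5). For $d\ge4$, the worst-case orders are as follows.

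| Decomposition | Number of powers | Loss on the box | Loss on the simplex |
|---|---|---|---|
| Lattice basis [24] | $n^d$ | $n^{(d-1)/2}$ | $n^{d-1}$ |
| This paper (optimal) | $n^{d-1}$ | $n^{d/2-1}$ | $n^{d/2-1}$ |

Section 2 fixes the notation and recalls the classical tools. Section 3 constructs the decompositions, and Section 4 proves the lower bounds. Section 5 turns to iteration counts, and Section 6 lists what remains open.

## 2 Notations and preliminaries

Fix integers $3\le d\le D$ with $D$ even, and put
$$q=2\lceil d/2\rceil,\qquad m=\max\{d-2,\,2\}.$$
Then $q\le D$ and $q\le 2m$. The letters $C,c$ denote positive constants that depend only on $D$ and may change between occurrences. We write $A\asymp B$ for $cB\le A\le CB$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix. The norm whose unit ball is a symmetric convex body $K$ is $\|\cdot\|_K$. The vectors $e_1,\dots,e_n$ form the standard basis, $e$ is their sum, and $\xi$ is a standard Gaussian vector.

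For a differentiable function $w$, let
$$B_w(x,y)=w(x)-w(y)-\langle\nabla w(y),x-y\rangle,\qquad \Gamma(w)=\max_{x,y\in\mathcal P}B_w(x,y).$$
A *decomposition* of $f$ is a pair $(g,h)$ of convex polynomials of degree at most $D$ with $f=g-h$. Its *gap* is $\Gamma(g+h)$. It is a *power-sum decomposition* if each component is an affine function plus a finite sum of *powers*
$$(\langle a,x\rangle+b)^k,\qquad k\in\{2,4,\dots,D\}.$$
We call $a$ the *direction* of the power. This class contains both decompositions of [24], with or without the regularizing term $\frac\rho2\|x\|^2$.

Let $\gamma_{\rm cvx}(f)$ and $\gamma_{\rm ps}(f)$ be the infima of the gap over all decompositions and over all power-sum decompositions, respectively. Both are invariant under invertible affine changes of variables, applied to $f$ and $\mathcal P$ together. Since $B_f=B_g-B_h$,
$$|B_f(x,y)|\le\gamma_{\rm cvx}(f)\le\gamma_{\rm ps}(f)\qquad(x,y\in\mathcal P). \tag{1}$$

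We use the inequalities of Hoeffding and Khintchine, and the bound $(1+2/\delta)^n$ for the size of a $\delta$-net of the unit ball or sphere of a norm on $\mathbb R^n$ (see [23]). We also use five classical results.

- **(F1)** (John [12]) After an affine change of variables, $\mathcal P$ lies between the balls of radii $1/n$ and $1$ about $0$, and carries a probability measure $\nu$ with $\int zz^\top d\nu(z)=I/n$. We then say that $\mathcal P$ is in *John position*.
- **(F2)** (Alon, Babai and Itai [2]) For every $L$, there are $L$ uniform signs that are $2m$-wise independent and are defined on a uniform probability space with at most $CL^m$ points.
- **(F3)** (Lévy; see [23]) If $u$ is uniform on the sphere of radius $\sqrt n$ and $F$ is $L$-Lipschitz, then $\Pr(F(u)>\mathbb EF(u)+t)\le2\exp(-ct^2/L^2)$ for $t>0$.
- **(F4)** (Grothendieck factorization; see [21]) If $Q$ is symmetric and $|x^\top Qy|\le1$ for $x,y\in[-1,1]^n$, then some diagonal matrix $\Lambda$ satisfies $-\Lambda\preceq Q\preceq\Lambda$ and $\operatorname{tr}\Lambda\le2$.
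- **(F5)** (Bohnenblust and Hille [6]) The coefficient vector of a form $p$ of degree $j\le D$ has $\ell_{2j/(j+1)}$ norm at most $C\max_{[-1,1]^n}|p|$. By Hölder's inequality, its $\ell_1$ norm is at most $Cn^{(j-1)/2}\max_{[-1,1]^n}|p|$.

**Lemma 1.** *Let $w$ be a polynomial of degree at most $D$, and write $B_w(y+t(x-y),y)=\sum_{j=2}^Dw_jt^j$.*

*(i) The numbers $|w_j|$ and $|B_w(x,y)|$ are at most $C$ times the maximum of $|w|$ on the segment $[y,x]$.*

*(ii) If $w$ is convex, then $|w_j|\le CB_w(x,y)$.*

*(iii) If $w$ is convex, $z\in\mathcal P$ and $v,v'\in\mathcal P-\mathcal P$, then $|v^\top\nabla^2w(z)v'|\le C\Gamma(w)$.*

*Proof.* The coefficients of a univariate polynomial of degree at most $D$ are bounded by $C$ times its maximum modulus on $[0,1]$. Applying this to $w(y+t(x-y))$ gives (i). If $w$ is convex, then $0\le\sum_jw_jt^j\le B_w(x,y)$ on $[0,1]$, which gives (ii).

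By (ii) with $j=2$, we have $(x-z)^\top\nabla^2w(z)(x-z)\le C\Gamma(w)$ for $x,z\in\mathcal P$. Every vector of $\mathcal P-\mathcal P$ is a difference of two vectors of the form $x-z$. The Cauchy–Schwarz inequality for $\nabla^2w(z)$ now gives (iii). ∎

## 3 Power-Sum-DC decompositions with small gap

### 3.1 A power-sum representation from sign vectors

A *frame* is a family of vectors $u_i(\omega)=U\varepsilon_i(\omega)$, for $1\le i\le m$ and $\omega\in\Omega$, with the following properties:

- the matrix $U$ is orthogonal;
- the $mn$ coordinates of $\varepsilon_1,\dots,\varepsilon_m$ are $2m$-wise independent uniform signs when $\omega$ is uniform in $\Omega$;
- $n^m\le|\Omega|\le Cn^m$.

Frames exist by (F2), repeating all sample points equally often if necessary. A polynomial of degree at most $2m$ in these signs has the same mean as under full independence. Hence, for every $r$-linear form $S$ with $r\le m$,
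$$\mathbb E_\omega\big[\langle u_1,x\rangle\cdots\langle u_r,x\rangle\,S(u_1,\dots,u_r)\big]=S(x,\dots,x),\qquad \mathbb E_\omega\langle u_i,x\rangle^q\le C\|x\|^q. \tag{2}$$

Write the homogeneous part of $f$ of degree $j$ as $f_j(x)=T_j(x,\dots,x)$, with $T_j$ symmetric and multilinear. For $2\le j\le d$, the *slices* of $f$ are the symmetric matrices $Q_{j\omega}$ defined by
$$x^\top Q_{j\omega}x=T_j(u_1(\omega),\dots,u_{j-2}(\omega),x,x).$$
Algorithm 1 turns splittings of the slices into a power-sum decomposition.

> **Algorithm 1** (Power-sum decomposition from slices)
>
> **Input:** $f$, a frame, splittings $Q_{j\omega}=Q^+_{j\omega}-Q^-_{j\omega}$ with $Q^\pm_{j\omega}\succeq0$, and a scale $M>0$.
>
> Set $g=f_0+f_1$ and $h=0$. For each $j\in\{2,\dots,d\}$, $\sigma\in\{+,-\}$ and $\omega\in\Omega$, do the following.
>
> **Step 1.** Draw an independent Haar-distributed orthogonal matrix $O$. Set $v_l=\sqrt{n/M}\,(Q^\sigma_{j\omega})^{1/2}Oe_l$ for $l=1,\dots,n$.
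>
> **Step 2.** For each $l$, form the $q$ affine functions
> $$(y_1,\dots,y_q)=\Big(\tfrac{\langle u_1(\omega),x\rangle}{\sqrt n},\dots,\tfrac{\langle u_{j-2}(\omega),x\rangle}{\sqrt n},\ \langle v_l,x\rangle,\ \langle v_l,x\rangle,\ 1,\dots,1\Big).$$
>
> **Step 3.** For each $l$ and each $s\in\{\pm1\}^q$, take the power
> $$\frac{Mn^{(j-2)/2}}{2^q\,q!\,n\,|\Omega|}\,(s_1y_1+\dots+s_qy_q)^q.$$
> Add it to $g$ if $s_1\cdots s_q$ has sign $\sigma$, and to $h$ otherwise.
>
> **Output:** $(g,h)$.

**Proposition 1.** *Algorithm 1 always returns a power-sum decomposition of $f$ with at most $Cn^{m+1}$ powers, all of exponent $q$. Suppose that a symmetric convex body $K$ and a number $R\ge1$ satisfy $\mathcal P\subset RK$ and*
$$\|x\|\le R\sqrt n,\qquad x^\top Q^\pm_{j\omega}x\le M\qquad\text{for all }x\in K\text{ and all }j,\omega. \tag{3}$$
*Then $\Gamma(g+h)\le CR^{2q}Mn^{d/2-1}$ with probability at least $1/2$.*

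*Proof.* The number of powers is at most $2d\,2^qn|\Omega|$. Let $\mathbb E_{\omega,l}$ denote the average over $\omega$ and $l$. We have $x^\top Q^\sigma_{j\omega}x=\frac Mn\sum_l\langle v_l,x\rangle^2$, so (2) gives
$$f_j(x)=Mn^{(j-2)/2}\sum_{\sigma=\pm}\sigma\,\mathbb E_{\omega,l}[y_1\cdots y_q].$$
The polarization identity
$$y_1\cdots y_q=\frac1{2^qq!}\sum_{s\in\{\pm1\}^q}s_1\cdots s_q\,(s_1y_1+\dots+s_qy_q)^q$$
then shows that $f=g-h$.

We next show that, with probability at least $1/2$,
$$\mathbb E_{\omega,l}\langle v_l,x\rangle^q\le C\qquad\text{for all }x\in K\text{ and all }j,\sigma. \tag{4}$$
Fix $j$, $\sigma$ and $x\in K$, and set $X_\omega=\frac1n\sum_l\langle v_l,x\rangle^q$. These variables are independent. Since $\sum_l\langle v_l,x\rangle^2\le n$, they lie in $[0,\tau]$, where $\tau=n^{q/2-1}$. Their means are at most $\mu=\mathbb E\xi_1^q$, because a coordinate of a uniform point on the sphere of radius $\sqrt n$ has $q$-th moment at most $\mu$.

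The inequality $\exp(z)\le1+2z$ on $[0,1]$ gives $\mathbb E\exp(X_\omega/\tau)\le\exp(2\mu/\tau)$. Also $|\Omega|/\tau\ge n$, since $m\ge q/2$. Markov's inequality therefore yields, for $t>0$,
$$\Pr\big(\mathbb E_\omega X_\omega>2\mu+t\big)\le\exp(-tn).$$
Take a $\frac12$-net of $K$ in the norm $\|\cdot\|_K$ with at most $5^n$ points, and put $t=\log(20d)$. With probability at least $1/2$, the bound $2\mu+t$ holds at all net points and for all $j,\sigma$. The function $(\mathbb E_{\omega,l}\langle v_l,x\rangle^q)^{1/q}$ is a seminorm in $x$, so its maximum on $K$ is at most twice its maximum on the net. This proves (4).

By (2), (3) and (4), we have $\mathbb E_{\omega,l}\,y_i^q\le CR^{2q}$ on $\mathcal P$ for every $i$. Since $(\sum_is_iy_i)^q\le C\sum_iy_i^q$, it follows that
$$0\le g+h-f_0-f_1\le CR^{2q}Mn^{d/2-1}\quad\text{on }\mathcal P.$$
Affine terms do not affect $\Gamma$, so Lemma 1(i) completes the proof. ∎

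### 3.2 Box constraints

**Theorem 1.** *Let $\mathcal P=[-1,1]^n$, and let $f$ be a nonaffine polynomial of degree at most $d$. Take a frame with $U=I$. For each slice, let $\Lambda_{j\omega}$ solve the semidefinite program*
$$\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ -\Lambda\preceq Q_{j\omega}\preceq\Lambda\}.$$
*Run Algorithm 1 with $Q^\pm_{j\omega}=\frac12(\Lambda_{j\omega}\pm Q_{j\omega})$ and $M=\max_{j,\omega}\operatorname{tr}\Lambda_{j\omega}$. Then, with probability at least $1/2$,*
$$\Gamma(g+h)\le Cn^{d/2-1}\max_{\mathcal P}|f-f_0-f_1|\le Cn^{d/2-1}\gamma_{\rm cvx}(f).$$

*Proof.* Put $F=\max_{\mathcal P}|f-f_0-f_1|$. By (1), $F\le\gamma_{\rm cvx}(f)$. By Lemma 1(i), $|f_j|\le CF$ on $\mathcal P$ for $j\ge2$. Polarization gives $|T_j(z_1,\dots,z_j)|\le CF$ for $z_1,\dots,z_j\in\mathcal P$.

The frame vectors lie in $\mathcal P$, so (F4) gives $M\le CF$. Also $M>0$, by (2) and because $f$ is not affine. For $x\in\mathcal P$, we have $\|x\|\le\sqrt n$ and $x^\top Q^\pm_{j\omega}x\le x^\top\Lambda_{j\omega}x\le M$. Apply Proposition 1 with $K=\mathcal P$ and $R=1$. ∎

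### 3.3 General feasible sets

For a general $\mathcal P$, we choose coordinates adapted to a given decomposition. The choice follows Lewis's determinant argument [16], in the Gaussian form known as the $\ell$-position [10].

**Lemma 2.** *Let $V$ be an even, strongly convex polynomial of degree at most $D$ with $V(0)=0$, and let $K=\{V\le1\}$. Then*
$$x^\top\nabla^2V(z)x\le C\,(V(z)+V(x))\qquad(x,z\in\mathbb R^n). \tag{5}$$
*Moreover, after a linear change of variables,*
$$\mathbb E\|\xi\|_K\le2,\qquad c\,n^{-1/2}\|x\|\le\|x\|_K\le C\,n^{-1/D}\|x\|. \tag{6}$$

*Proof.* Lemma 1(ii) with $y=0$ gives $V(2x)\le CV(x)$. For $t\in[0,1]$, convexity then gives
$$0\le V(z+tx)\le\tfrac12V(2z)+\tfrac12V(2tx)\le C(V(z)+V(x)).$$
Now (5) follows from Lemma 1(i).

Consider $\Phi(A)=\mathbb EV(A\xi)-\frac1n\log|\det A|$ on invertible matrices. By strong convexity, $\Phi(A)\to\infty$ as $A$ tends to infinity or to a singular matrix. So $\Phi$ has a minimizer $A$. After replacing $V$ by $V\circ A$, the identity is a minimizer. Stationarity and Gaussian integration by parts give
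$$\mathbb E\nabla^2V(\xi)=\mathbb E[\nabla V(\xi)\xi^\top]=I/n. \tag{7}$$

By convexity, $\mathbb EV(\xi)\le\mathbb E\langle\nabla V(\xi),\xi\rangle=1$ and $\|x\|_K\le1+V(x)$. Hence $\mathbb E\|\xi\|_K\le2$. For $x\in K$, (7) and (5) give
$$\|x\|^2/n\le C(\mathbb EV(\xi)+V(x))\le 2C,$$
which is the lower bound in (6).

For the upper bound, let $\|x\|=1$, and let $\xi'$ be the projection of $\xi$ onto $x^\perp$. The polynomial $\psi(t)=\mathbb EV(tx+\xi')$ is even and convex. Jensen's inequality gives $V(tx)\le\psi(t)$ and $\psi(0)\le\mathbb EV(\xi)\le1$.

By (7), $\mathbb E|\psi''(\xi_1)|=\mathbb E\psi''(\xi_1)=1/n$. The Gaussian $L^1$ norm is a norm on univariate polynomials of degree at most $D$, so the coefficients of $\psi''$ have modulus at most $C/n$. Thus
$$V(tx)\le1+C(t^2+t^D)/n.$$
Taking $t=n^{1/D}$ gives $\|tx\|_K\le C$. ∎

**Theorem 2.** *Let $\mathcal P$ be a convex body, let $f$ have degree at most $d$, and let $(G,H)$ be a decomposition of $f$. Then $f$ has a power-sum decomposition $(g,h)$, with all exponents equal to $q$, such that*
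$$\Gamma(g+h)\le Cn^{d/2-1}\,\Gamma(G+H).$$
*It has at most $Cn^{d-1}$ powers if $d\ge4$, and at most $Cn^3$ powers if $d=3$.*

*Proof.* If $\Gamma(G+H)=0$, then $f$ is affine and the claim is trivial. Otherwise, add a small positive multiple of $\|x\|^2$ to both $G$ and $H$, so that the gap at most doubles. After scaling and translating, we may assume that $\Gamma(G+H)=1$ and $0\in\mathcal P$.

*Choice of $K$.* Put $W(x)=B_{G+H}(x,0)$ and $V(x)=W(x)+W(-x)$, and use the body $K$ and the coordinates of Lemma 2. On $\mathcal P$ we have $W\le1$, and hence $V\le C$ by Lemma 1(ii). So $\mathcal P\subset CK$. By (6), $\|x\|\le C\sqrt n$ on $K$. Since $\nabla^2(G+H)\preceq\nabla^2V$, (5) gives
$$x^\top\nabla^2G(z)x+x^\top\nabla^2H(z)x\le C\qquad(x,z\in K). \tag{8}$$

*Choice of the frame.* Let $U$ be Haar-distributed. Each $u_i(\omega)$ is then uniform on the sphere of radius $\sqrt n$. Since $\mathbb E\|\xi\|\ge\sqrt{2n/\pi}$,
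$$\mathbb E_U\|u_i(\omega)\|_K=\sqrt n\,\frac{\mathbb E\|\xi\|_K}{\mathbb E\|\xi\|}\le3.$$
By (6) and (F3), $\|u_i(\omega)\|_K>3+t$ has probability at most $2\exp(-ct^2n^{2/D})$. There are at most $Cn^m$ frame vectors. A union bound, with $t$ a large constant, gives a matrix $U$ for which $\|u_i(\omega)\|_K\le C$ for all $i$ and $\omega$.

*Splitting of the slices.* Let $z_1,\dots,z_{j-2}\in K$, and consider the matrix polynomial
$$(t_1,\dots,t_{j-2})\mapsto\nabla^2f(t_1z_1+\dots+t_{j-2}z_{j-2}).$$
Its coefficient of $t_1\cdots t_{j-2}$ is $j!\,T_j(z_1,\dots,z_{j-2},\cdot,\cdot)$; for $j=2$ this is $\nabla^2f(0)$. Interpolation on the grid $\{0,1/d^2,\dots,d/d^2\}^{j-2}$ gives
$$T_j(z_1,\dots,z_{j-2},\cdot,\cdot)=\sum_r\theta_r\big(\nabla^2G(\zeta_r)-\nabla^2H(\zeta_r)\big),$$
with points $\zeta_r\in K$ and $\sum_r|\theta_r|\le C$. Sorting the terms by sign writes this matrix as a difference of two positive semidefinite matrices. By (8), both quadratic forms are at most $C$ on $K$.

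By multilinearity and the bound $\|u_i(\omega)\|_K\le C$, every slice has such a splitting, with a larger constant. Proposition 1 now applies with $R\le C$ and $M\le C$. ∎

For forms, the bound holds pointwise.

**Corollary 1.** *Let $d\ge4$ be even. Every positive definite convex form $F$ of degree $d$ can be written as $F(x)=\sum_{i=1}^N\pm\langle a_i,x\rangle^d$, with $N\le Cn^{d-1}$ and*
$$\sum_{i=1}^N\langle a_i,x\rangle^d\le Cn^{d/2-1}F(x)\qquad\text{for all }x\in\mathbb R^n.$$

*Proof.* On $\mathcal P=\{F\le1\}$, Lemma 1(i) gives $\Gamma(F)\le C$. Apply Theorem 2 to $(F,0)$, and keep the parts of degree $d$. The left side of the claimed inequality is the coefficient of $t^d$ in $B_{g+h}(tx,0)$. By Lemma 1(ii), it is at most $Cn^{d/2-1}$ on $\mathcal P$. Homogeneity gives the result. ∎

## 4 Lower bounds for Power-Sum-DC decompositions

Throughout this section and the next, $n\ge d$. For a $d$-element set $J\subset\{1,\dots,n\}$, write $x_J=\prod_{i\in J}x_i$.

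### 4.1 Arbitrary and prescribed directions

The hard instances come from the classical random-sign construction of Kahane, Salem and Zygmund (see [13]).

**Lemma 3.** *There is a constant $\delta=\delta(d)>0$ with the following property. For every set $\mathcal A$ of $N\ge2$ vectors, some form $p(x)=\delta n^{-1/2}\sum_J\pm x_J$ satisfies*
$$\|\nabla^2p(x)\|\le\tfrac13\|x\|^{d-2},\quad |p(x)|\le\tfrac13\|x\|^d\quad(x\in\mathbb R^n),\qquad |p(a)|\le C\sqrt{\tfrac{\log N}{n}}\,\|a\|^d\quad(a\in\mathcal A).$$

*Proof.* Choose independent uniform signs, and let $S$ be the symmetric multilinear form of $\sum_J\pm x_J$. For unit vectors $z_1,\dots,z_d$, the value $S(z_1,\dots,z_d)$ is a linear combination of the signs whose coefficient vector has norm at most $1$. So its modulus exceeds $t$ with probability at most $2\exp(-t^2/2)$.

Apply this with $t=C\sqrt n$ to all $d$-tuples from a $\frac1{2d}$-net of the sphere. Apply it with $t=C\sqrt{\log N}$ to the tuples $(a,\dots,a)/\|a\|$ for nonzero $a\in\mathcal A$. All these bounds hold together with positive probability. The maximum of $|S|$ over unit vectors is at most twice its maximum over the net, hence at most $2C\sqrt n$. A small enough $\delta$ gives the claim. ∎

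**Lemma 4.** *Let $\mathcal P$ be in John position, and let $f$ be a polynomial whose part of degree $d$ is a form $p$ as in Lemma 3. If all directions $a$ of a power-sum decomposition $(g,h)$ of $f$ satisfy $|p(a)|\le\eta\|a\|^d$, then $\Gamma(g+h)\ge cn^{d/2-1}/\eta$.*

*Proof.* Consider a power $\phi(x)=(\langle a,x\rangle+b)^k$ with $k\ge d$, and put $s=\|a\|/\sqrt n$. Lemma 1(ii), applied to the coefficients of $t^2$ and $t^k$, gives
$$B_\phi(z,0)\ge c\big(b^{k-2}\langle a,z\rangle^2+\langle a,z\rangle^k\big).$$
Integrate against the measure $\nu$ of (F1) and use Jensen's inequality:
$$\int B_\phi(z,0)\,d\nu(z)\ge c\,(b^{k-2}s^2+s^k)\ge c\,|b|^{k-d}s^d. \tag{9}$$
The last step follows from the first term if $s\le|b|$, and from the second term otherwise.

Let $T$ be the symmetric tensor of $p$. In the Frobenius inner product, $\langle T,a^{\otimes d}\rangle=p(a)$ and
$$\langle T,T\rangle=\frac{\delta^2}{n\,d!}\binom nd\ge cn^{d-1}.$$
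Comparing the parts of degree $d$ in $f=g-h$ gives
$$T=\sum_{i:\,k_i\ge d}\pm\binom{k_i}{d}b_i^{k_i-d}a_i^{\otimes d},$$
where $i$ indexes the powers. Take the inner product with $T$ and apply (9):
$$cn^{d-1}\le C\eta\sum_{i:\,k_i\ge d}|b_i|^{k_i-d}\|a_i\|^d\le C\eta\,n^{d/2}\int B_{g+h}(z,0)\,d\nu(z)\le C\eta\,n^{d/2}\,\Gamma(g+h).$$
This is the claim. ∎

**Theorem 3.** *For every convex body $\mathcal P\subset\mathbb R^n$,*
$$\sup_f\frac{\gamma_{\rm ps}(f)}{\gamma_{\rm cvx}(f)}\asymp n^{d/2-1},$$
*where the supremum is over nonaffine polynomials of degree at most $d$. Moreover, for every set $\mathcal A$ of $N\ge2$ vectors there is such an $f$ with the following property: every power-sum decomposition whose directions are multiples of vectors in $\mathcal A$ has gap at least*
$$c\,\frac{n^{(d-1)/2}}{\sqrt{\log N}}\;\gamma_{\rm cvx}(f).$$

*Proof.* The upper bound is Theorem 2. For the lower bounds, put $\mathcal P$ in John position and transform $\mathcal A$ accordingly. With $p$ from Lemma 3, define
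$$f(x)=\tfrac12\|x\|^2+p(x),\qquad H(x)=\|x\|^q,\qquad G=f+H. \tag{10}$$
Then
$$\nabla^2G(x)\succeq\big(1-\tfrac13\|x\|^{d-2}+q\|x\|^{q-2}\big)I\succeq0,$$
so $(G,H)$ is a decomposition. Since $|G+H|\le3$ on the unit ball, Lemma 1(i) gives $\gamma_{\rm cvx}(f)\le C$. Apply Lemma 4 with $\eta=1/3$ for the first claim, and with $\eta=C\sqrt{\log N/n}$ for the second. ∎

**Remark 1.** A set of directions that achieves the optimal order for all $f$ must therefore have size $\exp(\Omega(n))$.

The count $O(n^{d-1})$ in Theorem 2 is optimal even with no condition on the gap. A decomposition with $N$ powers writes $f_d$ as $\sum_{i\le N}\pm\langle a_i',x\rangle^d$, and such forms fill a null set when $nN<\binom{n+d-1}{d}$.

The factor in Corollary 1 is optimal too. To see this, apply Lemma 4 to $F=\|x\|^d+p$ on the unit ball, and use Lemma 1(i).

### 4.2 The lattice basis

Let $\hat x=(x,1)$, and let $\alpha$ range over the vectors of $n+1$ nonnegative integers with sum $q$. The powers $\langle\alpha,\hat x\rangle^q$ form a basis of the polynomials of degree at most $q$ [22, 24]. The HD-PSDC decomposition of [24] expands $f=\sum_\alpha\lambda_\alpha\langle\alpha,\hat x\rangle^q$ and sorts the terms by sign. Its gap is
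$$\gamma_{\rm lat}(f)=\Gamma\Big(\sum_\alpha|\lambda_\alpha|\langle\alpha,\hat x\rangle^q\Big).$$
An affine part need not be expanded, so we assume $f_0=f_1=0$.

**Theorem 4.** *Over nonzero polynomials $f$ of degree at most $d$ with $f_0=f_1=0$,*
$$\sup_f\frac{\gamma_{\rm lat}(f)}{\gamma_{\rm cvx}(f)}\asymp\begin{cases}n^{(d-1)/2}&\text{if }\mathcal P=[-1,1]^n,\\ n^{d-1}&\text{if }\mathcal P=\{x\ge0:\langle e,x\rangle\le1\}.\end{cases}$$

*Proof.* Write $f=\sum_\beta\kappa_\beta x^\beta$, and let $\kappa_J$ be the coefficient of $x_J$. For $i\le n$, put $L_i=\sum_{\alpha:\,\alpha_i>0}|\lambda_\alpha|$. We claim that
$$c\sum_{J\ni i}|\kappa_J|\le L_i\le C\sum_{\beta:\,\beta_i>0}|\kappa_\beta|. \tag{11}$$

A monomial involves at most $d$ variables. Its expansion in the lattice basis of those variables has at most $C$ terms, with coefficients of modulus at most $C$. By uniqueness, this is also its expansion in all $n$ variables. This gives the upper bound in (11).

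For the lower bound, $x_J$ occurs in $\langle\alpha,\hat x\rangle^q$ only if $J$ lies in the support of $\alpha$, and then with coefficient at most $C$. Each support contains at most $2^q$ sets $J$. This proves (11).

Write a basis element as $\phi(x)=(\langle a,x\rangle+b)^q$. By Lemma 1(ii), $B_\phi(x,0)\ge c\langle a,x\rangle^q$. By (1), $\max_{\mathcal P}|f|\le\gamma_{\rm cvx}(f)$.

*Case 1: the box.* If $a\ne0$, then $B_\phi(e,0)\ge c$ and $\Gamma(\phi)\le C$. Hence $\gamma_{\rm lat}(f)\asymp\sum_iL_i$. By (11), (F5) and Lemma 1(i),
$$\gamma_{\rm lat}(f)\le C\sum_\beta|\kappa_\beta|\le Cn^{(d-1)/2}\gamma_{\rm cvx}(f).$$
Conversely, take $f(x)=p(x/\sqrt n)$, with $p$ from Lemma 3. In the notation of (10), $p=G-(H+\frac12\|x\|^2)$, so $\gamma_{\rm cvx}(f)\le C$. Every $|\kappa_J|$ equals $\delta n^{-(d+1)/2}$, so (11) gives $\gamma_{\rm lat}(f)\ge cn^{(d-1)/2}$.

*Case 2: the simplex.* On $\mathcal P$ we have $0\le\langle a,x\rangle\le q$, and so
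$$B_\phi(x,y)\le C\langle a,x-y\rangle^2\le C\sum_{i:\,a_i>0}(x_i+y_i).$$
Also $B_\phi(e_i,0)\ge c$ when $a_i>0$. Hence $\gamma_{\rm lat}(f)\asymp\max_iL_i$.

Restricting $f$ to the variables of $x^\beta$, and using the equivalence of norms in bounded dimension, gives $|\kappa_\beta|\le C\max_{\mathcal P}|f|$. At most $Cn^{d-1}$ monomials contain $x_i$, so (11) gives the upper bound.

Conversely, take $f(x)=\langle e,x\rangle^d$. A fixed univariate decomposition of $t^d$ shows that $\gamma_{\rm cvx}(f)\le C$. Every $\kappa_J$ equals $d!$, so $L_1\ge cn^{d-1}$. ∎

**Remark 2.** The T-PSDC decomposition of [24] expands each homogeneous part separately. The upper bounds above apply to each part, and both extremal examples are forms. So Theorem 4 holds for T-PSDC as well.

## 5 Iteration bounds for DCA and boosted DCA

We consider any sequence in $\mathcal P$ generated by
$$y^k\in\operatorname*{argmin}_{x\in\mathcal P}\{g(x)-\langle\nabla h(x^k),x\rangle\},\qquad x^{k+1}=y^k+t_k(y^k-x^k), \tag{12}$$
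where $t_k\ge0$ and $f(x^{k+1})\le f(y^k)$. This covers DCA, for which $t_k=0$, and the boosted methods of [3, 24]. The objective in (12) differs from $f(x)+B_h(x,x^k)$ by a constant. Hence
$$f(x^{k+1})+B_h(y^k,x^k)\le f(x)+B_h(x,x^k)\qquad(x\in\mathcal P). \tag{13}$$

For nonconstant $f$, put $\Delta=\max_{\mathcal P}f-\min_{\mathcal P}f$. We measure criticality by $\chi(x)=\max_{z\in\mathcal P}\langle\nabla f(x),x-z\rangle$. The next result shows that $\Gamma$ controls the speed of (12) from both sides. Part (i) is the usual conditional-gradient estimate (compare [14]).

**Proposition 2.** *There is $\theta_0\in(0,1)$, depending only on $D$, such that the following hold for every decomposition $(g,h)$.*

*(i) Every sequence (12) satisfies $\min_{j<k}\chi(x^j)\le C\big(\sqrt{\Gamma(g)\Delta/k}+\Delta/k\big)$ for $k\ge1$.*

*(ii) For every $x^*\in\mathcal P$, there is a starting point $x^0\in\mathcal P$ with the following property. If $t_j\le\bar t$ for all $j<k$, and $x^k\in x^*+\theta_0(\mathcal P-x^*)$, then*
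$$k\ge c\,(1+\bar t)^{-D}\,\Gamma(h)/\Delta.$$

*Proof.* (i) The right side of (13) equals $f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+B_g(x,x^k)$. Take $x=x^k+\theta(z-x^k)$, where $z$ attains $\chi(x^k)$ and $\theta\in(0,1]$. By Lemma 1(ii),
$$f(x^{k+1})\le f(x^k)-\theta\chi(x^k)+C\theta^2\Gamma(g).$$
Summing gives $\min_{j<k}\chi(x^j)\le\Delta/(k\theta)+C\theta\Gamma(g)$. It remains to minimize over $\theta$.

(ii) Write $\Gamma=\Gamma(h)$, which we may assume positive. Choose $z,z'\in\mathcal P$ with $B_h(z,z')=\Gamma$. Put $v=z-z'$ and $\psi(x)=\langle\nabla h(x),v\rangle$. Then
$$\psi(z)-\psi(z')=B_h(z,z')+B_h(z',z)\ge\Gamma.$$
So some $x^0\in\{z,z'\}$ satisfies $|\psi(x^0)-\psi(x^*)|\ge\Gamma/2$.

By Lemma 1(iii), $|\psi(x)-\psi(x^*)|\le C\theta_0\Gamma$ on $x^*+\theta_0(\mathcal P-x^*)$. Fix $\theta_0$ so that this bound is at most $\Gamma/4$. Then $|\psi(x^k)-\psi(x^0)|\ge\Gamma/4$.

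We now bound the change of $\psi$ in one step. Put $r=y^j-x^j$ and $A(s)=\nabla^2h(x^j+sr)$. By the Cauchy–Schwarz inequality,
$$|\psi(x^{j+1})-\psi(x^j)|^2\le\int_0^{1+t_j}r^\top A(s)r\,ds\;\int_0^{1+t_j}v^\top A(s)v\,ds.$$
By Lemma 1(ii), the first integral is at most $C(1+\bar t)^{D-1}B_h(y^j,x^j)$. By Lemma 1(iii), the second is at most $C(1+\bar t)\Gamma$.

Taking $x=x^j$ in (13) at step $j$ and summing gives $\sum_jB_h(y^j,x^j)\le\Delta$. Therefore
$$\Gamma/4\le\sum_{j<k}|\psi(x^{j+1})-\psi(x^j)|\le C(1+\bar t)^{D/2}\sqrt{\Gamma k\Delta},$$
which proves (ii). ∎

**Theorem 5.** *Let $\mathcal P$ be any convex body, placed in John position, with $n$ larger than a constant depending on $D$. Let $f$ be given by (10). Then $f$ is strongly convex on $\mathcal P$ with minimizer $0$, and the following hold.*

*(i) With the decomposition $(G,H)$ of (10), or with the projective choice $g=\frac23\|x\|^2$, $h=g-f$, every sequence (12) enters $\theta_0\mathcal P$ within $C\log n$ iterations.*

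*(ii) For every power-sum decomposition, there is a starting point from which every sequence (12) with $t_k\le\bar t$ needs at least $c(1+\bar t)^{-D}n^{d/2-1}$ iterations to enter $\theta_0\mathcal P$.*

*(iii) For some power-sum decomposition, every sequence (12) enters $\theta_0\mathcal P$ within $Cn^{d/2-1}\log n$ iterations.*

*Proof.* On the unit ball, $\frac23I\preceq\nabla^2f\preceq\frac43I$. Hence $\frac13\|x\|^2\le f(x)\le\frac23$ and $B_f\le\frac83$ there.

For (ii), Lemma 4 gives $cn^{d/2-1}\le\Gamma(g+h)\le2\Gamma(h)+\frac83$. For large $n$, the claim follows from Proposition 2(ii) with $x^*=0$.

For (i) and (iii), suppose that $0\preceq\nabla^2h\preceq LI$ on $\mathcal P$, with $L\ge1$. Taking $x=(1-\theta)x^k$ in (13) gives
$$f(x^{k+1})\le\big(1-\theta+\tfrac32L\theta^2\big)f(x^k).$$
For $\theta=1/(3L)$, the factor is $1-1/(6L)$. The set $\theta_0\mathcal P$ contains the ball of radius $\theta_0/n$, so it is reached within $CL\log n$ iterations.

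Both choices in (i) allow $L=C$. For (iii), apply Theorem 2 to $(G,H)$ on the unit ball. Lemma 1(iii) then allows $L=Cn^{d/2-1}$. ∎

**Remark 3.** In the worst case, then, a well-tuned projective decomposition is much faster for DCA than every power-sum decomposition. This does not contradict the experiments of [24], which concern particular instances. The exact line search of [24] has no a priori bound on $t_k$. For that method, Theorem 5 shows only that it cannot improve on the order $n^{d/2-1}$ unless its steps grow with $n$.

## 6 Conclusions and future work

Restricting DC components to power sums costs a factor of order $n^{d/2-1}$ in the worst case, whatever the shape of the bounded feasible set. For $d\ge4$, this optimal loss and the optimal order of the number of powers can be achieved together. The directions must then be adapted to the polynomial, unless they are drawn from an exponentially large set.

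Three questions remain. First, Theorem 2 starts from a given decomposition $(G,H)$, whereas Theorem 1 competes with the best decomposition without knowing it. We do not know an efficient method that does so on every polytope. Second, for cubics we attain the optimal loss with $O(n^3)$ powers, while the dimension count requires only order $n^2$. Third, our constants depend on the degree and have not been optimized, and we report no numerical experiments. The directions of Algorithm 1 are dense, while those of the lattice basis are sparse, so the comparison in running time at moderate $n$ is still to be tested.
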